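# The best worst-case error probability in quantum state tomography, and the tester that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which measurement for quantum state tomography makes large errors rarest at its least favorable state. For the Hilbert–Schmidt distance and a small threshold $\epsilon$, we show that the best possible error probability after $N$ trials decreases as $\exp(-N\epsilon^2/3)$. The constant is the same in every dimension $d$, and adaptive single-copy measurements cannot improve it. For $d\ge3$ exactly one fixed measurement attains it, the uniform POVM. In contrast, the worst-case mean squared error is minimized by every projective 2-design, and in even dimension the worst-case error probability in trace distance is minimized exactly by the 3-designs. The proof rests on a sharp, dimension-free lower bound on the Fisher information of the uniform POVM. This bound also gives the optimal strong concavity constant of the subentropy.

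## I. Introduction

A tomographic apparatus has to be chosen before the state is known, so it is natural to judge it at the state where it performs worst. The usual figure of merit is a risk function such as the mean squared error. By this standard many apparatuses are equally good: symmetric informationally complete (SIC) POVMs, complete sets of mutually unbiased bases and the uniform POVM are all optimal, because all are 2-designs [1].

Sugiyama, Turner and Murao [2] proposed to evaluate an apparatus, which they call a tester, also by the exponential rate of its error probability in the sense of Bahadur [3]. They showed that the risk is governed by the trace of a certain matrix and the error probability by its largest eigenvalue. Among their criteria is the maximum of this eigenvalue over all states. They analyzed the six-state qubit POVM and left the optimization of the tester open. This raises the question of how far error probability resolves the tie among the testers of optimal risk.

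The closest earlier results concern linear reconstruction. The variance formula for classical shadows [4] bounds the worst-case eigenvalue of every 3-design by 4, in the normalization used below. If one unbiased matrix-valued reconstruction must serve for all states and observables, that formula gives the minimax variance, and 3-designs are as good as the uniform POVM [5]. Efficient reconstructions, however, depend on the state [1,6,7], and their performance is not determined by finitely many moments of the tester. Worst-case optimization of the post-processing is studied in [8], and uniform Fisher information bounds for designs in [9]. Uniqueness of the uniform POVM is known in a different minimax problem, the estimation of the direction of a qubit of known purity [10]. Rates for collective measurements, which we do not treat, are studied in [11].

In this paper we prove that the optimal worst-case eigenvalue is exactly 3 in every dimension, and that for $d\ge3$ the uniform POVM is the only tester attaining it. Error probability thus resolves the tie completely. To our knowledge neither the value nor the uniqueness was known.

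Section II fixes the setting, and Sec. III collects the bounds that follow from standard arguments. Section IV states the results and gives examples. Finite testers and open problems are discussed in Sec. V, and Sec. VI is a summary. The proofs are in the Appendix.

## II. Overview of testers and their evaluation

Let $\mathcal S$ be the set of density operators on $\mathbb C^d$ with $d\ge2$, and let $\mathcal S^o$ be the subset of full rank. Let $\mathcal T$ be the space of traceless Hermitian operators, with norm $\|X\|_2=(\mathrm{Tr}X^2)^{1/2}$.

We describe a *tester* by a measure $m$ on $\mathcal S$ with $\int\pi\,dm(\pi)=I$, and write $\langle A\rangle=\mathrm{Tr}[\pi A]$. In the state $\rho$, the outcome $\pi$ has density $p_\rho=\langle\rho\rangle$ with respect to $m$. A POVM $\{\Pi_x\}$ corresponds to masses $\mathrm{Tr}\,\Pi_x$ at the points $\Pi_x/\mathrm{Tr}\,\Pi_x$, and continuous POVMs have the same kind of description [12, Prop. 2.1]. We thereby identify POVMs that differ only by relabeling outcomes or splitting them into proportional parts.

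The *uniform tester* $m_U$ is $d$ times the invariant probability measure on pure states. A *$t$-design* is a tester supported on pure states that agrees with $m_U$ on polynomials of degree at most $t$ in $\pi$.

The Fisher information at $\rho\in\mathcal S^o$ is the quadratic form
$$F_\rho(X)=\int\frac{\langle X\rangle^2}{\langle\rho\rangle}\,dm,\qquad X\in\mathcal T. \tag{1}$$
We also regard it as an operator on $\mathcal T$. For the loss $\|\rho'-\rho\|_2^2$, the matrix of [2] is $G_\rho=2F_\rho^{-1}$. Its largest eigenvalue is
$$\sigma_1(G_\rho)=\max_{X\ne0}\frac{2\|X\|_2^2}{F_\rho(X)}.$$

For a finite, informationally complete tester and $\rho\in\mathcal S^o$, Theorem 1 of [2] states that a maximum likelihood estimator satisfies
$$\lim_{\epsilon\to0}\lim_{N\to\infty}\frac{1}{N\epsilon^2}\log\Pr{}_\rho\big(\|\hat\rho_N-\rho\|_2>\epsilon\big)=-\frac1{\sigma_1(G_\rho)},$$
and that no consistent estimator does better. The asymptotic risk is $\mathrm{tr}\,G_\rho/(2N)$. The two worst-case figures of merit are therefore
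$$W(m)=\sup_{\rho\in\mathcal S^o}\sigma_1(G_\rho),\qquad R(m)=\sup_{\rho\in\mathcal S^o}\mathrm{tr}\,G_\rho .$$
Smaller values are better. Both are taken to be infinite if $F_\rho$ is singular.

## III. Overview of known bounds

The optimization of $R$ is essentially due to Scott [1]. At the maximally mixed state,
$$\mathrm{tr}\,F_{I/d}=d\int(\mathrm{Tr}\,\pi^2-1/d)\,dm\le d(d-1).$$
The inequality between arithmetic and harmonic means then gives $R\ge2(d+1)^2(d-1)/d$. Equality requires support on pure states and a scalar $F_{I/d}$, that is, a 2-design. Conversely, for a 2-design the unbiased estimator $(d+1)\pi-I$ has mean squared error $d^2+d-1-\mathrm{Tr}\rho^2$. By the Cramér–Rao inequality, every 2-design attains the bound.

For a 3-design and $O\in\mathcal T$, the estimator $(d+1)\langle O\rangle$ has mean $y=\mathrm{Tr}[\rho O]$ and variance [4]
$$v_\rho(O)=\frac{d+1}{d+2}\big(\mathrm{Tr}\,O^2+2\,\mathrm{Tr}[\rho O^2]\big)-y^2. \tag{2}$$
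The Cramér–Rao inequality reads
$$(\mathrm{Tr}[XO])^2\le F_\rho(X)\,v_\rho(O). \tag{3}$$
If $a$ and $-b$ are the extreme eigenvalues of $O$, then $O^2\le(a-b)O+abI$, so $2\,\mathrm{Tr}[\rho O^2]-y^2\le a^2+b^2$. Hence $v_\rho(O)\le2\|O\|_2^2$, and every 3-design has $W\le4$.

Finally, (1) is linear in $m$. Refining a tester to rank one and averaging it over the unitary group therefore cannot increase $W$. This standard argument shows that $m_U$ is one of the minimizers, but it gives neither the minimum nor the set of minimizers.

## IV. Main result and analysis

### A. Main theorem

**Theorem 1.** *Every tester satisfies $W(m)\ge3$. The uniform tester attains this value, that is,*
$$\int\frac{\langle X\rangle^2}{\langle\rho\rangle}\,dm_U\ \ge\ \frac23\,\|X\|_2^2\qquad(\rho\in\mathcal S^o,\ X\in\mathcal T). \tag{4}$$
*If $d\ge3$, then $W(m)=3$ only for $m=m_U$. If $d=2$, then $W(m)=3$ if and only if $m$ is a 3-design.*

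The proof consists of five lemmas. Inequality (4) reduces to an inequality for independent exponential random variables, weighted by the diagonal entries of $\rho$. Lemma 1 proves it when no weight exceeds $1/3$. Lemma 2 covers the remaining case, which contains the extremal states, by constructing a test function from independent beta variables.

Lemma 3 obtains the lower bound from states that are almost maximally mixed on a two-dimensional subspace. An optimal tester must saturate this bound on every such subspace. Lemma 4 shows by harmonic analysis that these conditions determine the tester when $d\ge3$. Lemma 5 treats the qubit.

### B. Meaning of the bound

The uniform tester has infinitely many outcomes, and for $d\ge3$ the value 3 is approached at the boundary of $\mathcal S$, where the theorem of [2] does not apply. The following result gives the constant a direct meaning.

**Theorem 2.** *(i) For every $\eta>0$ there are $C_\eta,\epsilon_\eta>0$, independent of $d$, and an $\mathcal S$-valued estimator based on the uniform tester, such that*
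$$\Pr{}_\rho\big(\|\hat\rho_N-\rho\|_2>\epsilon\big)\le\exp\Big(C_\eta d^2-\frac{N\epsilon^2}{3+\eta}\Big)$$
*for all $\rho\in\mathcal S$, all $N$, and all $0<\epsilon\le\epsilon_\eta$.*

*(ii) Suppose the copies are measured one at a time, with testers that may depend on $N$ and on earlier outcomes. Then every estimator satisfies*
$$\sup_{\rho\in\mathcal S^o}\ \limsup_{\epsilon\to0}\ \limsup_{N\to\infty}\frac1{N\epsilon^2}\log\Pr{}_\rho\big(\|\hat\rho_N-\rho\|_2>\epsilon\big)\ge-\frac13 .$$

Thus $(3+\eta)[C_\eta d^2+\log(1/\alpha)]/\epsilon^2$ trials suffice for confidence $1-\alpha$, whatever the rank of the state. No adaptive single-copy scheme can lower the coefficient of $\log(1/\alpha)$ below 3.

### C. Relation to risk functions and to the trace distance

The squared trace distance is not smooth for $d\ge3$, but Bahadur's bound still has a simple form. The Kullback–Leibler divergence satisfies $K(p_{\rho+X}\|p_\rho)=F_\rho(X)/2+O(\|X\|_2^3)$. The counterpart of $W$ for the event $\frac12\|\hat\rho-\rho\|_1>\epsilon$ is therefore
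$$W_{\rm T}(m)=\sup_{\rho\in\mathcal S^o}\max_{X\neq0}\frac{\|X\|_1^2}{2F_\rho(X)} .$$

**Theorem 3.** *For even $d$, every tester satisfies $W_{\rm T}(m)\ge(d+1)/2$, with equality if and only if $m$ is a 3-design.*

The three criteria select nested classes of testers.

| Worst-case criterion | Optimal value | Optimal testers |
|---|---|---|
| Risk $R$ | $2(d+1)^2(d-1)/d$ | 2-designs |
| Error probability $W_{\rm T}$, $d$ even | $(d+1)/2$ | 3-designs |
| Error probability $W$, $d\ge3$ | $3$ | $m_U$ only |

### D. Examples

Consider a complete set of mutually unbiased bases. Let $x_{b,i}$ and $p_{b,i}$ be the diagonal entries of $X$ and $\rho$ in basis $b$. Then
$$F_\rho(X)=\frac1{d+1}\sum_{b,i}\frac{x_{b,i}^2}{p_{b,i}},\qquad\|X\|_2^2=\sum_{b,i}x_{b,i}^2 .$$
In each basis the $x_i$ sum to zero, so $\sum_ix_i^2/p_i\ge(\sum_i|x_i|)^2\ge2\sum_ix_i^2$. This is approached for $x=(1,-1,0,\dots)$ and $p\to(\frac12,\frac12,0,\dots)$. Hence $W=d+1$.

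These bases have the same worst-case risk as $m_U$, but their worst-case exponent is smaller by the factor $3/(d+1)$. For $d=2$ they form the six-state POVM, which is therefore optimal. (The qubit formulas of [2] use half of our loss, so the value $3/2$ found there is our 3.)

The stabilizer states of two or more qubits form a 3-design [13]. This tester is optimal for $R$ and $W_{\rm T}$, but it has $3<W\le4$.

### E. Extension to finite distances

Since (4) holds at every state, it can be integrated along segments.

**Corollary 1.** *For the uniform tester and all $\rho,\tau\in\mathcal S$,*
$$K(p_\rho\|p_\tau)\ge\tfrac13\|\rho-\tau\|_2^2,\qquad\int\sqrt{p_\rho p_\tau}\,dm_U\le1-\tfrac1{12}\|\rho-\tau\|_2^2. \tag{5}$$
*If $Q$ is the subentropy of Jozsa, Robb and Wootters [14], then $Q(\rho)+\frac13\mathrm{Tr}\rho^2$ is concave. All three constants are optimal in every dimension.*

For a single expectation value, the constant 3 holds at every threshold and sample size.

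**Corollary 2.** *Let $O\in\mathcal T$ be nonzero and let $\epsilon>0$. There is a bounded function $f$ of the outcome of the uniform tester whose sample mean $\bar f_N$ satisfies*
$$\Pr{}_\rho\big(|\bar f_N-\mathrm{Tr}[\rho O]|>\epsilon\big)\le2\exp\Big(-\frac{N\epsilon^2}{3\|O\|_2^2}\Big)$$
*for all $\rho\in\mathcal S$ and all $N$.*

## V. Discussion

### A. Testers with finitely many outcomes

For $d\ge3$, Theorem 1 implies that no finite tester is optimal, however high its order as a design. A good approximation nevertheless needs few outcomes.

**Proposition 1.** *For every $\eta>0$ there is $C'_\eta$ such that, in every dimension, some tester with at most $C'_\eta d^2$ outcomes has $W\le3+\eta$.*

The order $d^2$ is already required for informational completeness. For comparison, a worst-case shadow norm of optimal order requires $\Theta(d^2)$ bases [15], and hence of order $d^3$ outcomes. There is no conflict, because $W$ refers to efficient reconstruction.

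### B. Open problems

We have not determined the minimum of $W_{\rm T}$ for odd $d$, although the proof shows that 3-designs have $W_{\rm T}\le(d+1)/2$ in every dimension. Theorem 2(i) is restricted to small thresholds, and we do not know whether the exponent $\epsilon^2/3$ can be guaranteed for the whole state at every threshold. The best dependence of $C'_\eta$ on $\eta$ is also open.

## VI. Summary

We solved the worst-case design problem for the small-threshold error probability of state tomography in Hilbert–Schmidt distance. The optimal exponent is $\epsilon^2/3$ in all dimensions, with or without adaptivity. Beyond the qubit, the uniform POVM is the only fixed tester that attains it, and $O(d^2)$ outcomes suffice to come arbitrarily close. Among the many testers of optimal worst-case risk, error probability therefore selects exactly one.

## Appendix: Proofs

### 1. Five lemmas

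We first reduce (4) to a scalar inequality. Let $g$ be a standard complex Gaussian vector in $\mathbb C^d$. Its direction is uniform and independent of $\|g\|^2$, which has mean $d$. The left side of (4) thus equals $\mathbb E[(g^\dagger Xg)^2/g^\dagger\rho g]$.

Choose a basis in which $X=\mathrm{diag}(a_1,\dots,a_d)$, ordered so that the numbers $\lambda_i=\rho_{ii}>0$ are nonincreasing. The variables $\chi_i=|g_i|^2$ are independent exponentials of mean 1. Put
$$Y=\sum_ia_i\chi_i,\qquad S=\sum_i\lambda_i\chi_i .$$
The average of $g^\dagger\rho g$ over the phases of the $g_i$ is $S$. By Jensen's inequality, (4) follows from
$$\mathbb E[Y^2/S]\ge\tfrac23|a|^2,\qquad\text{where }\sum_ia_i=0,\quad\sum_i\lambda_i=1. \tag{A1}$$

**Lemma 1.** *Inequality (A1) holds if $\lambda_1\le1/3$.*

**Proof.** Write $1/S=\int_0^\infty e^{-tS}dt$. The weight $e^{-tS}$ has total mass $\prod_k(1+t\lambda_k)^{-1}$. After normalization, it makes the $\chi_i$ independent exponentials of means $(1+t\lambda_i)^{-1}$. Bounding the second moment of $Y$ from below by its variance, and using $(1+x)^{-1}\ge e^{-x}$, we obtain
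$$\mathbb E[Y^2/S]\ge\sum_ia_i^2\int_0^\infty\frac{dt}{(1+t\lambda_i)^2\prod_k(1+t\lambda_k)}\ge\sum_ia_i^2\,h(\lambda_i),$$
where
$$h(\lambda)=\int_0^\infty\frac{e^{-(1-\lambda)t}}{(1+\lambda t)^3}\,dt .$$
The integrand is log-convex in $\lambda$, so $h$ is convex.

Let $j_n=\int_0^\infty e^{-2u}(1+u)^{-n}du$. Integration by parts gives $nj_{n+1}=1-2j_n$. Therefore
$$h(\tfrac13)=3j_3=\tfrac32(4j_1-1),\qquad h'(\tfrac13)=9(j_2-4j_3+3j_4)=9(5-14j_1).$$
Now $j_1=\int_0^\infty e^{-t}(t+2)^{-1}dt=0.36132\ldots>13/36$. The fraction is the value of the four-point Gauss–Laguerre rule, which is a strict underestimate because $(t+2)^{-1}$ has a positive eighth derivative.

It follows that $h(\frac13)>\frac23$ and $h'(\frac13)<0$. By convexity, $h>\frac23$ on $[0,\frac13]$. $\square$

**Lemma 2.** *Inequality (A1) holds if $\lambda_1\ge1/3$.*

**Proof.** For any $Z$ we have $Y^2/S\ge2YZ-Z^2S$. It suffices to find $Z$ with
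$$\mathbb E[YZ]=\tfrac23|a|^2,\qquad\mathbb E[Z^2S]\le\tfrac23|a|^2 .$$

*Independent coordinates.* Let $\Gamma_k=\chi_1+\dots+\chi_k$, and let $B_k=\Gamma_k/\Gamma_{k+1}$ for $1\le k<d$. The variables $B_1,\dots,B_{d-1},\Gamma_d$ are independent, and $B_k$ has density $kb^{k-1}$ on $[0,1]$. Hence
$$\xi_k=(k+1)(k+2)\Big(B_k-\frac k{k+1}\Big)$$
has mean 0 and variance $k(k+2)$.

Let $\mathbb E_\ell$ denote expectation with the weight $\Gamma_\ell/\ell=\Gamma_dB_\ell\cdots B_{d-1}/\ell$. The $\xi_k$ remain independent under $\mathbb E_\ell$, and those with $k<\ell$ keep their distributions. For $k\ge\ell$, the density of $B_k$ becomes $(k+1)b^k$. Then $\xi_k$ has mean 1 and variance
$$\frac{(k+1)^3}{k+3}=k(k+2)-c_k,\qquad c_k=\frac{2k^2+3k-1}{k+3}.$$

Put $\mu_\ell=\ell(\lambda_\ell-\lambda_{\ell+1})$, with $\lambda_{d+1}=0$. These numbers form a probability vector, and $S=\sum_\ell\mu_\ell\Gamma_\ell/\ell$.

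*The test function.* Expand $a$ in the orthogonal vectors $(1,\dots,1,-k,0,\dots,0)$ having $k$ leading ones, with coefficients $\alpha_k$. This gives
$$Y=\sum_{k=1}^{d-1}\frac{\alpha_k}{k+2}\,\Gamma_{k+1}\xi_k,\qquad|a|^2=\sum_{k=1}^{d-1}k(k+1)\alpha_k^2 .$$
Set $x_k=\frac23\alpha_k$ and
$$Z=x_1\xi_1+\sum_{k=2}^{d-1}x_k(\xi_k-1).$$
The centered variable $\xi_k$ is independent of the family consisting of $\Gamma_{k+1}$ and the other $\xi_j$. Hence $\mathbb E[YZ]=\sum_kk(k+1)\alpha_kx_k=\frac23|a|^2$.

Under $\mathbb E_1$, the mean of $Z$ is $x_1$. Its square cancels the term $-c_1x_1^2$ in the variance, because $c_1=1$. Under $\mathbb E_\ell$ with $\ell\ge2$, the mean is $-\sum_{2\le k<\ell}x_k$. Define
$$q_k=\sum_{\ell>k}\mu_\ell,\qquad D_k=\frac{k(k-1)}2+c_k(1-q_k).$$
Using $\frac23|a|^2=\frac32\sum_kk(k+1)x_k^2$ and $\frac32k(k+1)-k(k+2)=\frac12k(k-1)$, we find
$$\mathbb E[Z^2S]=\sum_\ell\mu_\ell\,\mathbb E_\ell[Z^2]=\frac23|a|^2-\sum_{k\ge2}D_kx_k^2+\sum_\ell\mu_\ell\Big(\sum_{2\le k<\ell}x_k\Big)^2 .$$
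By the Cauchy–Schwarz inequality, the last term is at most $(\sum_{k\ge2}D_kx_k^2)\sum_{k\ge2}q_k/D_k$. It remains to prove
$$\sum_{k\ge2}\frac{q_k}{D_k}\le1. \tag{A2}$$

*Proof of (A2).* Let $p=1-q_2$. If $p\ge\frac12$, the sum is at most $\sum_{k\ge2}1/(k(k-1))=1$.

Suppose $p\le\frac12$. Since $\lambda_1=\sum_\ell\mu_\ell/\ell$, the hypothesis gives
$$\sum_{k\ge1}\frac{q_k}{k(k+1)}=1-\lambda_1\le\frac23 .$$
The first two terms add up to at least $\frac23(1-p)$, because $q_1\ge q_2$. Hence
$$\sum_{k\ge3}\frac{q_k}{k(k+1)}\le\frac{2p}3 .$$

For $k\ge3$ we have $c_k\ge13k/9$, which is equivalent to $(5k+3)(k-3)\ge0$. Also $1-q_k\ge p$. Therefore
$$D_k\ge\frac{k(k-1)}2+\frac{13kp}9\ge\frac5{27}\,k(k+1)\Big(1+\frac{13p}5\Big).$$
The second inequality is affine in $p$. It reduces to $17k\ge37$ at $p=0$ and to $4k\ge11$ at $p=\frac12$, and both hold.

Finally $D_2=1+13p/5$, so
$$\sum_{k\ge2}\frac{q_k}{D_k}\le\frac{1-p}{1+13p/5}+\frac{18p/5}{1+13p/5}=1.\qquad\square$$

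This proves (4). For the lower bound, let $P$ be a rank-two projector and let $X_1,X_2,X_3$ be Pauli operators on its range, so that $\|X_j\|_2^2=2$. Inequality (A3) below is a form of the qubit inequality of Gill and Massar [16].

**Lemma 3.** *Let $0<\delta<1$, and let $\rho\in\mathcal S^o$ satisfy $\rho\ge(1-\delta)P/2$. Then every tester obeys*
$$\sum_{j=1}^3F_\rho(X_j)\le\frac4{1-\delta}. \tag{A3}$$
*Consequently $W(m)\ge3$. If $W(m)=3$, then $m$ is supported on pure states, and for all choices of $P$ and $X_j$,*
$$\int\frac{\langle X_j\rangle^2}{\langle P\rangle}\,dm=\frac23\qquad(\text{with }0/0=0). \tag{A4}$$

**Proof.** Let $I_j$ be the integral in (A4), and let $\pi_P$ be the compression of $\pi$ to the range of $P$. Then
$$\langle P\rangle^2-\sum_j\langle X_j\rangle^2=4\det\pi_P\ge0 ,$$
so $\sum_jI_j\le\int\langle P\rangle\,dm=2$. Since $F_\rho(X_j)\le2I_j/(1-\delta)$, inequality (A3) follows. Such states $\rho$ exist for every $\delta$, and letting $\delta\to0$ gives $W\ge3$.

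If $W=3$, then $F_\rho(X_j)\ge\frac43$ for all $\rho$, so $I_j\ge\frac23$. Hence $I_j=\frac23$ for each $j$, and $\det\pi_P=0$ almost everywhere. Applying this to a countable dense set of projectors $P$ shows that $\pi$ has rank one almost everywhere. $\square$

We use a standard fact from harmonic analysis [17]. The space $L^2(m_U)$ is an orthogonal sum of pairwise inequivalent irreducible representations $H_0,H_1,\dots$ of the unitary group. The sum $H_0\oplus\dots\oplus H_k$ consists of the polynomials of degree at most $k$ in $\pi$. The projection of a function onto $H_k$ is a weighted average of its unitary translates, and the translates of a nonzero element span $H_k$. Therefore:

> **(H)** If a signed measure on pure states annihilates all unitary translates of a continuous function $f$, and $f$ is not orthogonal to $H_k$, then the measure annihilates $H_k$.

For every tester supported on pure states, $m-m_U$ annihilates $H_0\oplus H_1$, because $\int\pi\,dm=I$.

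**Lemma 4.** *If $d\ge3$ and $W(m)=3$, then $m=m_U$.*

**Proof.** Write $\pi=|\psi\rangle\langle\psi|$. In any orthonormal basis put
$$\zeta=\psi_1\bar\psi_2,\qquad t=|\psi_1|^2+|\psi_2|^2 .$$
For each real $\phi$, the function $2\,\mathrm{Re}(e^{i\phi}\zeta)$ is the expectation of a Pauli operator on the first two coordinates. Its square is $2|\zeta|^2+2\,\mathrm{Re}(e^{2i\phi}\zeta^2)$. Since (A4) holds for all $\phi$, the measure $m$ annihilates the continuous function $f=\zeta^2/t$. The basis was arbitrary, so $m$ annihilates all translates of $f$, and so does $m_U$. By (H) and the density of polynomials, it suffices to show that $f$ is not orthogonal to $H_{n+2}$ for any $n\ge0$.

Under the invariant measure, $\psi=(\sqrt t\,u,\sqrt{1-t}\,u')$. Here $u$ and $u'$ are uniform unit vectors, $t$ has density proportional to $t(1-t)^{d-3}$, and the three are independent. Let $\varphi_n$ be an orthogonal polynomial of degree $n$ for the measure $d\omega=t^5(1-t)^{d-3}dt$ on $[0,1]$.

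We claim that $\zeta^2\varphi_n(t)\in H_{n+2}$. This function has degree $n+2$ in $\pi$. By averaging over phases, it is orthogonal to every monomial of degree at most $n+1$, except possibly those of the form $\zeta^2\prod_i|\psi_i|^{2\gamma_i}$ with $\sum_i\gamma_i\le n-1$. For these, the inner product is proportional to
$$\int\varphi_n(t)\,t^{\gamma_1+\gamma_2}(1-t)^{\gamma_3+\dots+\gamma_d}\,d\omega=0 .$$
This proves the claim.

The inner product of $f$ with $\zeta^2\varphi_n(t)$ is a positive multiple of $\int\varphi_n(t)t^{-1}d\omega$. The polynomial $(\varphi_n(t)-\varphi_n(0))/t$ is orthogonal to $\varphi_n$, so
$$\varphi_n(0)\int\frac{\varphi_n(t)}t\,d\omega=\int\frac{\varphi_n(t)^2}t\,d\omega>0 .$$
Hence the inner product is nonzero. $\square$

**Lemma 5.** *If $d=2$, then $W(m)=3$ if and only if $m$ is a 3-design.*

**Proof.** By Lemma 3 we may assume that $\nu=m/2$ is a probability measure on unit Bloch vectors $\boldsymbol n$, with mean zero. In Bloch coordinates, $W=3$ means that
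$$\int\frac{(\boldsymbol n\cdot\boldsymbol x)^2}{1+\boldsymbol n\cdot\boldsymbol s}\,d\nu\ge\frac{|\boldsymbol x|^2}3\qquad\text{for all }\boldsymbol x\text{ and all }|\boldsymbol s|<1 .$$

Suppose this holds. At $\boldsymbol s=0$ both quadratic forms have trace 1, so they coincide. Then $\boldsymbol s=0$ minimizes the left side, and differentiation shows that all third moments of $\nu$ vanish. Thus $m$ is a 3-design. Conversely, for a 3-design the inequality follows from $1/(1+y)\ge1-y$. $\square$

Lemmas 1–5 prove Theorem 1.

### 2. Proof of Theorem 2

The letters $C$ and $c$ denote positive absolute constants whose values may change.

*A moment bound.* Let $A\in\mathcal T$ have eigenvalues $a_i$, so that $g^\dagger Ag=\sum_ia_i(\chi_i-1)$. The bound $\mathbb Ee^{s(\chi_i-1)}\le e^{s^2}$ for $|s|\le\frac12$ shows that this sum has $L^q$ norm at most $Cq\|A\|_2$. Averaging over $\|g\|$ and using Jensen's inequality gives
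$$\big\|d\langle A\rangle\big\|_{L^q}\le Cq\|A\|_2\qquad(q\ge1) \tag{A5}$$
under $m_U/d$. The density $d\langle\rho\rangle$ has $L^2$ norm at most $\sqrt2$. By the Cauchy–Schwarz inequality, (A5) therefore also holds under the outcome distribution of any state $\rho$.

*A concentration bound.* Let $V$ be a random element of $\mathcal T$. Suppose that, for each unit $O\in\mathcal T$, the variable $\mathrm{Tr}[OV]$ has variance at most $v$ and $L^q$ norms at most $bq$. Expanding the exponential bounds its centered log-moment generating function by $vt^2/2+Cb^3|t|^3$ for $|t|\le c/b$. We apply Chernoff's bound on a $\delta$-net of the unit sphere. The mean $\bar V$ of $n$ independent copies then satisfies
$$\Pr\big(\|\bar V-\mathbb EV\|_2>\epsilon\big)\le(3/\delta)^{d^2}\exp\Big(-\frac{n(1-\delta)^3\epsilon^2}{2v}\Big) \tag{A6}$$
for all $\epsilon$ below a positive threshold that depends only on $b$, $v$ and $\delta$.

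*Part (i).* Fix $0<\delta<\frac12$. On the first $\lceil\delta N\rceil$ outcomes we use projected least squares [18]: average $(d+1)\pi-I$ and project onto $\mathcal S$ in Hilbert–Schmidt norm. Call the result $\tilde\rho$. The projection does not increase the distance to $\rho$. By (A5) and (A6), for all $\gamma$ below an absolute constant,
$$\Pr(\|\tilde\rho-\rho\|_2>\gamma)\le\exp(Cd^2-c\delta\gamma^2N). \tag{A7}$$

Condition on a first stage with $\|\tilde\rho-\rho\|_2\le\gamma$, and put $\tau=(1-\delta)\tilde\rho+\delta I/d$. On the remaining outcomes we use the reconstruction that is efficient at $\tau$ [1,6],
$$V=\frac{F_\tau^{-1}(\pi-I/d)}{\langle\tau\rangle}.$$
For a unit $O\in\mathcal T$, let $A=F_\tau^{-1}O$. Then $\mathrm{Tr}[OV]=\langle A\rangle/\langle\tau\rangle$, and (4) gives $\|A\|_2\le\frac32$. Since $\int\langle A\rangle\,dm_U=0$, we have $\mathbb E_\rho V=\rho-\tau$. Also $|\mathrm{Tr}[OV]|\le d|\langle A\rangle|/\delta$, so we may take $b=C/\delta$.

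Because $\tilde\rho\le\tau/(1-\delta)$,
$$\mathbb E_{\tilde\rho}\big[(\mathrm{Tr}[OV])^2\big]\le\frac{F_\tau(A)}{1-\delta}=\frac{\mathrm{Tr}[OA]}{1-\delta}\le\frac3{2(1-\delta)} .$$
Replacing $\tilde\rho$ by $\rho$ changes the left side by at most $C\gamma/\delta^2$. This follows from the Cauchy–Schwarz inequality and (A5), applied to $\rho-\tilde\rho$ with $q=2$ and to $A$ with $q=4$. Choose $\gamma=\gamma(\delta)$ so that the change is at most $\delta$. Then (A6) applies with
$$v=\frac3{2(1-\delta)}+\delta,\qquad n\ge(1-\delta)N-1 .$$

Let $\hat\rho_N$ be the projection of $\tau+\bar V$ onto $\mathcal S$. Choose $\delta$ so that $2v/(1-\delta)^4\le3+\eta$. Then choose $\epsilon_\eta\le1$ below the threshold of (A6), with $\epsilon_\eta^2\le c\delta\gamma^2$. Adding (A6) and (A7) proves the claim for a suitable $C_\eta\ge1$. For $N=1$, where the second stage is empty, the claim is trivial. None of these choices depends on $d$.

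*Part (ii).* We combine Bahadur's change of measure, used for adaptive quantum measurements in [19], with a category argument. Suppose the supremum is less than $-\kappa$ for some $\kappa>\frac13$. Let $\mathcal A_j$ be the set of $\rho\in\mathcal S^o$ such that
$$\limsup_{N\to\infty}\frac1N\log\Pr{}_\rho(\|\hat\rho_N-\rho\|_2>\epsilon)\le-\kappa\epsilon^2\quad\text{for all }0<\epsilon\le1/j .$$
These sets cover $\mathcal S^o$. In particular, the estimator is consistent on $\mathcal S^o$.

Choose $\delta>0$ with $3\kappa(1-\delta)>1$. The states for which $\rho-(1-\delta)P/2$ is positive definite form a nonempty open set. By Baire's theorem, some $\mathcal A_j$ is dense in an open ball inside this set. Fix $\tau$ in that ball.

Let $\bar F_N$ be the average over the $N$ trials of the Fisher forms at $\tau$, taken in expectation under $\tau$. These forms are bounded uniformly in $N$, since $F_\tau(X)\le\|\tau^{-1/2}X\tau^{-1/2}\|_\infty^2$ for every tester. Pass to a subsequence with $\bar F_N\to\bar F$. By (A3), some unit $X\in\mathcal T$ satisfies
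$$\bar F(X)\le\frac2{3(1-\delta)}.$$

For $\rho$ near $\tau$, the ratio $\langle\rho-\tau\rangle/\langle\tau\rangle$ is $O(\|\rho-\tau\|_2)$ uniformly in $\pi$. The chain rule therefore gives
$$K(\Pr{}_\tau\|\Pr{}_\rho)\le\frac N2\big(1+O(\|\rho-\tau\|_2)\big)\bar F_N(\rho-\tau).$$

Take $\rho\in\mathcal A_j$ and $0<\epsilon<\|\rho-\tau\|_2\le1/j$. By consistency, the event $E=\{\|\hat\rho_N-\rho\|_2>\epsilon\}$ has $\Pr_\tau(E)\to1$. Data processing gives
$$K(\Pr{}_\tau\|\Pr{}_\rho)\ge-\Pr{}_\tau(E)\log\Pr{}_\rho(E)-\log2 .$$
Letting $N\to\infty$ along the subsequence, and then $\epsilon\uparrow\|\rho-\tau\|_2$, we obtain
$$\kappa\|\rho-\tau\|_2^2\le\tfrac12\big(1+O(\|\rho-\tau\|_2)\big)\bar F(\rho-\tau).$$
By density, $\rho$ can tend to $\tau$ within $\mathcal A_j$ with limiting direction $X$. This gives $\kappa\le1/(3(1-\delta))$, a contradiction. $\square$

### 3. Proof of Theorem 3

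Let $m$ be a 3-design and let $X\in\mathcal T$. Choose a Hermitian $J$ with $J^2=I$ and $\mathrm{Tr}[XJ]=\|X\|_1$. Put $\beta=\mathrm{Tr}J/d$ and $O=J-\beta I$, so that $O^2=(1-\beta^2)I-2\beta O$. With $r=(d+1)/(d+2)$, Eq. (2) gives
$$v_\rho(O)=(d+1)(1-\beta^2)-4r\beta y-y^2\le(d+1)(1-\beta^2)+4r^2\beta^2\le d+1 .$$
The last step uses $4(d+1)\le(d+2)^2$. By (3), $W_{\rm T}\le(d+1)/2$.

Now let $m$ be arbitrary and let $d$ be even. Take $J$ uniformly distributed among the traceless Hermitian operators with $J^2=I$. Then $\|J\|_1=d$, and
$$\mathbb E_JF_{I/d}(J)=\frac{d^2}{d^2-1}\int\Big(\mathrm{Tr}\,\pi^2-\frac1d\Big)dm\le\frac{d^2}{d+1}.$$
This proves the lower bound.

If $W_{\rm T}=(d+1)/2$, then $F_\rho(J)\ge d^2/(d+1)$ for all $\rho$ and $J$. Hence $m$ is supported on pure states, and $F_{I/d}(J)=d^2/(d+1)$ for every $J$. In particular $I/d$ minimizes $F_\rho(J)$, and differentiation in the direction $J$ gives $\int\langle J\rangle^3dm=0$. Thus $m-m_U$ annihilates $\langle J\rangle^2$ and $\langle J\rangle^3$ for all $J$.

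The function $\langle J\rangle^k$ is not orthogonal to $H_k$. Otherwise it would agree with a polynomial of degree less than $k$ in $\pi$. But on the circle $\psi=\cos(\theta/2)u_++\sin(\theta/2)u_-$, where $Ju_\pm=\pm u_\pm$, it equals $\cos^k\theta$, which has trigonometric degree $k$. By (H), $m$ is a 3-design. $\square$

### 4. Proofs of the corollaries and of Proposition 1

**Proof of Corollary 1.** For $\rho,\tau\in\mathcal S^o$, put $X=\rho-\tau$ and $\rho_t=\tau+tX$. Then
$$K(p_\rho\|p_\tau)=\int_0^1(1-t)F_{\rho_t}(X)\,dt,$$
$$\int(\sqrt{p_\rho}-\sqrt{p_\tau})^2dm_U=\frac2\pi\int_0^1\sqrt{t(1-t)}\,F_{\rho_t}(X)\,dt .$$
The first identity is Taylor's formula. The second, in which $\pi$ is the number, follows from
$$\int_0^1\frac{\sqrt{t(1-t)}}{tp+(1-t)q}\,dt=\frac{\pi}{2(\sqrt p+\sqrt q)^2}.$$
Now (4) gives (5). The bounds extend to the boundary by mixing both states with $I/d$, using the joint convexity of $K$ for the first and continuity for the second.

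The subentropy equals $-\int p_\rho\log p_\rho\,dm_U$ up to an additive constant [14], so its Hessian is $-F_\rho$. This gives the concavity statement. An improvement of any of the three constants would improve (4), which Lemma 3 forbids. $\square$

**Proof of Corollary 2.** We use the saddle-point construction of Juditsky and Nemirovski [20]. Assume $\|O\|_2=1$ and put $t=2\epsilon/3$. For bounded Borel functions $h$ define
$$\Phi(h;\rho,\tau)=\log\mathbb E_\rho e^h+\log\mathbb E_\tau e^{-h}-t\,\mathrm{Tr}[O(\rho-\tau)].$$
This function is convex in $h$, and concave and continuous on the compact convex set $\mathcal S\times\mathcal S$. By Fan's minimax theorem [21], $\inf_h\max_{\rho,\tau}\Phi=\max_{\rho,\tau}\inf_h\Phi$.

Take $h=\frac12\log[(p_\tau+\delta)/(p_\rho+\delta)]$ and let $\delta\to0$. By (5), with $x=\|\rho-\tau\|_2$,
$$\inf_h\Phi\le2\log(1-x^2/12)+tx .$$
The maximum of the right side over $0\le x\le\sqrt2$ is strictly less than $\frac32t^2$. Hence some $h$ satisfies $\Phi\le\frac32t^2$ for all $\rho,\tau$.

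Since $\Phi$ is a function of $\rho$ plus a function of $\tau$, we can add a constant to $h$ so that
$$\log\mathbb E_\rho\exp\big[\pm(h-t\,\mathrm{Tr}[\rho O])\big]\le\tfrac34t^2$$
for both signs and all $\rho$. For $f=h/t$, Chernoff's bound gives $2\exp[N(\frac34t^2-t\epsilon)]=2e^{-N\epsilon^2/3}$. $\square$

**Proof of Proposition 1.** Write $\|A\|_m=\int|\langle A\rangle|\,dm$. Aubrun and Lancien [12, Thm. 4.3] proved that, for $0<\gamma\le\frac12$, some POVM with at most $C\gamma^{-2}|\log\gamma|\,d^2$ outcomes satisfies $\|A\|_m\ge(1-\gamma)\|A\|_{m_U}$ for all Hermitian $A$. Let $m$ be this tester.

For $y>0$ and $T>0$ define
$$h_T(x,y)=\max_{|z|\le T}(2zx-z^2y)=\int_{-T}^T\big(|x-zy|-|z|y\big)dz .$$
Then $h_T(x,y)\le x^2/y$. For a unit $X\in\mathcal T$, the Fisher form of $m$ thus satisfies
$$F_\rho(X)\ge\int_{-T}^T\big(\|X-z\rho\|_m-|z|\big)dz\ge(1-\gamma)\int h_T(\langle X\rangle,\langle\rho\rangle)\,dm_U-\gamma T^2 .$$

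On the set where $d|\langle X\rangle|\le\delta T$, choose $z=\langle X\rangle/(\langle\rho\rangle+\delta/d)$ in the definition of $h_T$. Elsewhere choose $z=0$. Apply (4) to the state $(\rho+\delta I/d)/(1+\delta)$, and bound the contribution of the omitted set by (A5) with $q=4$. This gives
$$\int h_T(\langle X\rangle,\langle\rho\rangle)\,dm_U\ge\frac2{3(1+\delta)}-\frac C{\delta^3T^2}.$$
Taking $\delta$ small, then $T$ large, and then $\gamma$ small, all independently of $d$, we obtain $F_\rho(X)\ge2/(3+\eta)$. $\square$

## References

[1] A. J. Scott, J. Phys. A **39**, 13507 (2006).

[2] T. Sugiyama, P. S. Turner, and M. Murao, *Error probability analysis in quantum tomography: a tool for evaluating experiments*, Phys. Rev. A **83**, 012105 (2011).

[3] R. R. Bahadur, Sankhyā **22**, 229 (1960).

[4] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[5] *Ancilla-free log-depth circuits for mutually unbiased bases and classical shadows*, arXiv:2612.23172, Lemma S32.

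[6] H. Zhu, Phys. Rev. A **90**, 012115 (2014).

[7] L. Innocenti *et al.*, *Shadow tomography on general measurement frames*, arXiv:2301.13229.

[8] A. Caprotti, J. Morris, and B. Dakić, *Post-processing optimization and optimal bounds for non-adaptive shadow tomography*, arXiv:2601.16266.

[9] Z. Yang, B. Xiao, and H. Zhu, *Sharp uniform Fisher information bounds from projective designs*, arXiv:2611.17288.

[10] A. Taherpour, A. Taherpour, and T. Khattab, *Global minimax readout of a qubit direction*, arXiv:2608.16840.

[11] M. Keyl, arXiv:quant-ph/0412053; A. Grootveld, A. Maloney, J. Pollack, and P. Wu, arXiv:2606.16948.

[12] G. Aubrun and C. Lancien, *Zonoids and sparsification of quantum measurements*, arXiv:1309.6003.

[13] R. Kueng and D. Gross, arXiv:1510.02767.

[14] R. Jozsa, D. Robb, and W. K. Wootters, Phys. Rev. A **49**, 668 (1994).

[15] Z. Yang, D. Chen, and H. Zhu, *Optimal shadow estimation with minimal measurement settings*, arXiv:2606.20003.

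[16] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[17] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$* (Springer, 1980), Chap. 12.

[18] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp, J. Phys. A **53**, 204001 (2020).

[19] M. Hayashi, *Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation*, arXiv:quant-ph/0202003.

[20] A. B. Juditsky and A. S. Nemirovski, Ann. Statist. **37**, 2278 (2009).

[21] K. Fan, Proc. Natl. Acad. Sci. USA **39**, 42 (1953).
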